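\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Sim}{\mathrm{sim}}
\newcommand{\TO}{\mathsf{T}}
\newcommand{\myparagraph}[1]{\par\vspace{0.8em}\textbf{#1:}}

\begin{document}

\title{A Short Proof of Privacy for\\ Noisy SGD with Public Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature differential privacy protects part of each record and treats the rest as public. Mahloujifar, Guo, Suh and Chaudhuri introduced this notion together with a variant of DP-SGD. Their main theorem bounds the privacy of that algorithm by the trade-off function of $T$ sub-sampled Gaussians.

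We give a short, self-contained proof. One explicit randomized map turns $T$ independent scalars into the output of the algorithm or of its simulator, according to which of two laws the scalars follow. No composition or amplification theorem is needed. The $(\epsilon,\delta)$ bound then follows from Hoeffding's inequality, with an explicit constant.

The printed statement needs two corrections: the reverse privacy inequality holds with the inverse trade-off function, and the noise formula requires an upper bound on $\epsilon$. We show by counterexample that the statement is false without them.
\end{abstract}

\section{Introduction}
Differential privacy (DP) hides everything about a record, although often only part of the record is secret. Take a hospital that trains a model on pairs consisting of a published X-ray and a confidential diagnosis. Noise spent on hiding the X-ray lowers accuracy and protects nobody.

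Mahloujifar, Guo, Suh and Chaudhuri~\cite{mgsc} address this with \emph{feature DP}. A map $\Psi$ extracts the public part of a record, and an algorithm is private if its output can be imitated by a simulator that sees only $\Psi(x)$ in place of $x$. Their main theorem~\cite[Theorem~5]{mgsc} shows that noisy SGD, run with separate public and private batches, meets this definition while keeping the benefit of sub-sampling.

Their proof analyzes one round and then combines the rounds. It uses a proposition on composing with public computations, a composition theorem for feature DP proved through hockey-stick divergences, and outside theorems on sub-sampling and composition. The noise formula is asserted without a calculation.

We instead treat the whole run at once. If $\|v\|\le1$ and $\xi\sim\cN(0,I-vv^\top)$ is independent of $z$, then
\[
z\sim\cN(s,1)\quad\Longrightarrow\quad zv+\xi\sim\cN(sv,I).
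\]
So a scalar with an unknown shift can be turned into a noise vector with the same shift along any chosen $v$. We take $v$ to be the scaled gradient of the protected record and use this vector as the simulator's noise. This one substitution accounts for the dimension, the sampling, the adaptivity and the public features.

\myparagraph{Our contributions}
\begin{enumerate}
\item We prove the trade-off bound by this substitution (Lemma~\ref{lem:map}). The argument allows a shift $m$ times smaller than the one in~\cite{mgsc}, where $m$ is the expected batch size.
\item We derive the noise formula with $c=18$, using only Hoeffding's inequality and the Gaussian tail bound (Lemma~\ref{lem:scalar}).
\item We show that the two corrections to the printed statement are needed, whichever simulator is used (Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related Work}
The trade-off function in question is the familiar one for DP-SGD, and the ingredients of our proof have precedents. Our contribution is the short route through them.

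\begin{itemize}
\item \textbf{Modular analyses:} The usual proof computes the trade-off function of the Gaussian mechanism, applies a sub-sampling theorem, and then applies an adaptive composition theorem~\cite{bbg,drs,zdw}. Lemma~\ref{lem:map} replaces all three steps. That the two orders of comparison give different curves is well known~\cite{drs,zdw,lrks}.

\item \textbf{Reduction to scalars:} Choquette-Choo et al.~\cite[Lemma~4.5]{cgst} reduce adaptive vector Gaussian mixtures to scalar ones, in greater generality. They use a monotonicity lemma, a convexity inequality, and a backward induction on a hockey-stick integral.

\item \textbf{Privacy by post-processing:} Writing an adaptive mechanism as a post-processing of a fixed experiment goes back to Kairouz, Oh and Viswanath~\cite{kov}. The closest arguments to ours are the following two. Feldman and Shenfeld~\cite[Theorem~3.1]{fs} build such a map round by round for a sampling scheme, and obtain each round's map from Blackwell's theorem~\cite{blackwell}. Smith and Thakurta~\cite{st} complete a covariance with $I-vv^\top$, as we do, but across rounds and without sampling. We apply their device inside each round, which makes the map explicit and removes Blackwell's theorem.

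\item \textbf{Noise calibration:} A formula with two logarithms comes from combining the Gaussian mechanism, amplification and advanced composition~\cite{bst}. Lemma~\ref{lem:scalar} merges these steps. Concentration of the privacy loss is the idea of~\cite{drv}, the bound $a^2/2$ on its mean is from~\cite{bs} (see also~\cite{steinke}), and truncated Gaussians serve a related purpose in~\cite{cr}. The longer moment computation of~\cite{abadi} removes one logarithm for $\epsilon=O(p^2T)$. That improvement is not part of the theorem studied here.
\end{itemize}

\section{Preliminaries}
\myparagraph{Notations} Logarithms are natural and norms are Euclidean. For a distribution $U$, we write $U^T$ for its $T$-fold product and $U\phi$ for the expectation of $\phi$ under $U$. A \emph{test} is a measurable function with values in $[0,1]$. For $\mu>0$ and $p\in(0,1]$, let
\[
P=\cN(0,1),\qquad Q=(1-p)\cN(0,1)+p\,\cN(\mu,1).
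\]

\begin{definition}[Trade-off function~\cite{drs}]
For distributions $U,V$ on the same space and $\alpha\in[0,1]$,
\[
\TO(U,V)(\alpha)=1-\sup\{V\phi:\ \phi\text{ a test},\ U\phi\le\alpha\}.
\]
If $f=\TO(U,V)$, its inverse is $f^{-1}=\TO(V,U)$.\footnote{In~\cite{mgsc} the supremum is over indicators. For $P^T$ and $Q^T$ this gives the same function: their likelihood ratio has an atomless law, so the Neyman--Pearson tests are indicators.}
\end{definition}

We use two standard facts. First, $\Pr[|\gamma|>s]\le e^{-s^2/2}$ for $\gamma\sim\cN(0,1)$ and $s\ge0$. Second, Hoeffding~\cite{hoeffding} showed that if $X,X_1,\dots,X_T$ are i.i.d.\ in $[-a,a]$, then for all real $\lambda$ and all $s\geq0$,
\begin{align}
\E\, e^{\lambda(X-\E X)}&\le e^{\lambda^2a^2/2},\label{eq:h1}\\
\Pr\Big[\sum_t X_t>T\,\E X+s\Big]&\le e^{-s^2/(2Ta^2)}.\label{eq:h2}
\end{align}

\section{Feature Differential Privacy}
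Fix a feature map $\Psi$ and a mechanism $M$. A \emph{simulator} is a randomized algorithm whose input is a dataset and one feature value. Given a dataset $\cS$ and a further record $x$, we abbreviate the two output laws by
\begin{align*}
M_x(\cT)&=\Pr[M(\cS\cup\{x\})\in\cT],\\
R(\cT)&=\Pr[\Sim(\cS,\Psi(x))\in\cT].
\end{align*}

\begin{definition}[Feature DP with insertion/deletion~\cite{mgsc}]\label{def:fdp}
$M$ is $f$-$\mathrm{DP}^\Psi_i$ if some simulator satisfies, for all $\cS$, $x$ and events $\cT$,
\[
M_x(\cT)\le1-f(R(\cT))\quad\text{and}\quad R(\cT)\le1-f(M_x(\cT)).
\]
The case $f(\alpha)=1-\delta-e^\epsilon\alpha$ is called $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_i$.
\end{definition}

As in~\cite{mgsc}, the guarantees below depend on the input size $n=|\cS|+1$. Remark~\ref{rem:size} extends them to all larger inputs.

\section{Optimization with Feature DP}
Algorithm~\ref{alg} is the algorithm of~\cite{mgsc}. We assume $1\le m,m'\le n$ and $\sigma>0$, and we put $p=m/n$. The starting point $\w_1$ does not depend on the data, and all random draws are independent.

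\begin{algorithm}
\caption{Noisy SGD with public features~\cite{mgsc}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ records, batch sizes $m,m'$, step sizes $\eta(t)$, noise level $\sigma$, start $\w_1\in\cW\subseteq\R^d$
\FOR{$t=1,\dots,T$}
\STATE Put each record in $B_t$ with probability $p$
\STATE Draw a uniform batch $B'_t$ of $m'$ records
\STATE $g^{priv}_t=\frac1m\sum_{y\in B_t}\nabla\ell_{priv}(\w_t;y)$
\STATE $g^{pub}_t=\frac1{m'}\sum_{y\in B'_t}\nabla\ell_{pub}(\w_t;\Psi(y))$
\STATE $g_t=g^{priv}_t+g^{pub}_t+\cN(0,\sigma^2I)$
\STATE $\w_{t+1}=\mathrm{Proj}_{\cW}(\w_t-\eta(t)g_t)$
\ENDFOR
\RETURN $\mathsf{aggregate}(\w_1,\dots,\w_{T+1})$
\end{algorithmic}
\end{algorithm}

\myparagraph{The simulator} On input $(\cS,u)$, set $n=|\cS|+1$ and run Algorithm~\ref{alg} with one extra record that has feature value $u$ and is never put in $B_t$. The extra record enters only through $g_t^{pub}$, so knowing $u$ is enough.\footnote{This is the simulator of~\cite{mgsc}, with the sampling rate $m/|\cS|$ changed to $m/(|\cS|+1)$ so that it matches the real run.}

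The real run on $\cS\cup\{x\}$ differs from $\Sim(\cS,\Psi(x))$ in one place. Its noise term is replaced by
\begin{equation}\label{eq:diff}
\frac{b_t}{m}\nabla\ell_{priv}(\w_t;x)+\cN(0,\sigma^2I),
\end{equation}
where the bits $b_t=\mathbf 1[x\in B_t]$ are i.i.d.\ $\mathrm{Bernoulli}(p)$ and independent of all other draws. This independence is the reason for using two batches.

\myparagraph{Step 1--From training runs to scalars} Both runs are images of scalar samples under the same map.

\begin{lemma}\label{lem:map}
Suppose $\|\nabla\ell_{priv}\|\le\tau$ and $\mu\ge\tau/(m\sigma)$. For each $\cS$ and $x$ there is a randomized map $K$ on $\R^T$ such that $K(z)$ has law $R$ when $z\sim P^T$, and law $M_x$ when $z\sim Q^T$.
\end{lemma}

\myparagraph{Step 2--From scalars to $(\epsilon,\delta)$} What remains is a statement about independent real variables.

\begin{lemma}\label{lem:scalar}
For $\delta\in(0,1)$, put
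\begin{gather*}
r=\tfrac\mu2+\sqrt{2\log(2T/\delta)},\qquad a=\log(1-p+pe^{\mu r}),\\
\epsilon^*=Ta^2/2+a\sqrt{2T\log(2/\delta)}.
\end{gather*}
If $(U,V)$ is $(P,Q)$ or $(Q,P)$, then $U^T\phi\le e^{\epsilon^*}V^T\phi+\delta$ for every test $\phi$.
\end{lemma}

\myparagraph{Privacy analysis} The two lemmas give the main theorem.

\begin{thm}[Theorem 5 of~\cite{mgsc}, corrected]\label{thm:main}
Let $\ell_{priv}$ be $\tau$-Lipschitz in $\w$, and let $M$ be Algorithm~\ref{alg}.

\textup{(a)} Let $\mu\ge\tau/(m\sigma)$ and $f=\TO(P^T,Q^T)$. With the simulator above, for all $\cS$, $x$ and $\cT$,
\begin{align*}
M_x(\cT)&\le1-f(R(\cT)),\\
R(\cT)&\le1-f^{-1}(M_x(\cT)).
\end{align*}
In particular, $M$ is $\min\{f,f^{-1}\}$-$\mathrm{DP}^\Psi_i$.

\textup{(b)} Let $\delta\in(0,1)$, $L=\log(1/\delta)$, and
\begin{equation}\label{eq:range}
0<\epsilon\le m\cdot\min\{L,\ p\sqrt{TL}\}.
\end{equation}
Then $M$ is $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_i$ whenever, with $c=18$,
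\begin{equation}\label{eq:sigma}
\sigma\ge c\,\frac{\tau m}{\epsilon n}\sqrt{T\log(1/\delta)\log(T/\delta)}.
\end{equation}
\end{thm}

\myparagraph{Comparison with the printed statement} The choice $\mu=\tau/\sigma$ is allowed in (a). After scaling by $\sigma$, it gives exactly the function in~\cite{mgsc},
\[
f=\TO\Big(\cN(0,\sigma^2)^T,\big((1-p)\cN(0,\sigma^2)+p\cN(\tau,\sigma^2)\big)^T\Big).
\]
Formula~\eqref{eq:sigma} is also theirs. The printed statement differs from ours in two ways: through Definition~\ref{def:fdp} it puts $f$ in both inequalities, and it omits~\eqref{eq:range}. Neither claim can be proved.

\begin{proposition}\label{prop:counter}
There is a one-dimensional instance of Algorithm~\ref{alg} that is not $f$-$\mathrm{DP}^\Psi_i$ for the function $f$ just displayed. Moreover, for every constant $c$, part \textup{(b)} becomes false if either of the two upper bounds in~\eqref{eq:range} is deleted.
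\end{proposition}

The corrections cost little. The attribute inference bound~\cite[Theorem~4]{mgsc} uses only the first inequality in (a), so it holds with $f$ itself. If $m^2\ge n$ and $\delta\le1/e$, then~\eqref{eq:range} includes all $\epsilon\le\min\{m,\sqrt T\}$. Outside~\eqref{eq:range}, Lemma~\ref{lem:map} still transfers to the algorithm every $(\epsilon,\delta)$ guarantee that the pair $(P^T,Q^T)$ satisfies, including that of Lemma~\ref{lem:scalar}.

\begin{remark}[Clipping and normalization]
Only the bound $\|\nabla\ell_{priv}\|\le\tau$ is used, so clipped gradients are covered. The proof of \textup{(b)} in fact gives $(\epsilon/m,\delta)$, because Algorithm~\ref{alg} adds noise after dividing by $m$. If the noise is added before dividing, the same proof with $\epsilon'=\epsilon$ gives $(\epsilon,\delta)$ for $\epsilon\le\min\{L,p\sqrt{TL}\}$.
\end{remark}

\begin{remark}[Larger inputs]\label{rem:size}
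A larger input has sampling rate $p'\le p$. Replace each $z_t$ by a fresh $\cN(0,1)$ sample with probability $1-p'/p$. This preserves $P$ and changes the weight $p$ in $Q$ to $p'$. Hence Lemma~\ref{lem:map} and Theorem~\ref{thm:main}, stated for size $n$, hold for all inputs of size at least $n$.
\end{remark}

\section{Discussion and Conclusion}
The privacy of noisy SGD with public features rests on one Gaussian identity and on the independence of the bits $b_t$ from the other draws. The public loss and the update rule play no part in the argument, so momentum and public pre-training need no separate analysis. The argument is specific to Gaussian noise and does not replace the general composition theorem of~\cite{mgsc}. We also do not claim that the constant $18$ or the range~\eqref{eq:range} is optimal.

\appendices
\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Let $K(z)$ run $\Sim(\cS,\Psi(x))$, but with the noise of round $t$ replaced by $\sigma(z_tv_t+\xi_t)$, where
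\[
v_t=\frac{\nabla\ell_{priv}(\w_t;x)}{m\sigma\mu},\qquad \xi_t\sim\cN(0,I-v_tv_t^\top),
\]
and $\xi_t$ is drawn afresh. The covariance is valid because $\|v_t\|\le1$. (The map $K$ may use $x$, since it serves only in the analysis.)

Write $z_t=\mu b_t+\gamma_t$ with independent $\gamma_t\sim\cN(0,1)$. Under $P^T$ every $b_t$ is $0$, and under $Q^T$ the $b_t$ are independent $\mathrm{Bernoulli}(p)$ bits. The noise of round $t$ is
\[
\frac{b_t}{m}\nabla\ell_{priv}(\w_t;x)+\sigma(\gamma_tv_t+\xi_t).
\]
Condition on the earlier rounds, on the batches of round $t$, and on $b_t$. This fixes $v_t$, and $\gamma_t$ is still standard normal. So $\gamma_tv_t+\xi_t$ is a centered Gaussian with covariance $v_tv_t^\top+(I-v_tv_t^\top)=I$.

Thus, given the past, each round of $K$ is distributed as a round of the simulator under $P^T$. By~\eqref{eq:diff}, it is distributed as a round of the real algorithm under $Q^T$.
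\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $J=[\mu/2-r,\mu/2+r]$. Reflection about $\mu/2$ preserves $J$ and exchanges $\cN(0,1)$ with $\cN(\mu,1)$. Hence $P(J)=Q(J)$, and the Gaussian tail bound shows that this common value is at least $1-\delta/(2T)$. On $J$,
\[
\frac{dQ}{dP}(z)=1-p+pe^{\mu(z-\mu/2)}\in[e^{-a},e^a],
\]
where the lower bound uses $e^{-a}\le1-p+pe^{-\mu r}$, by convexity of $y\mapsto1/y$.

Define $X=\log(dU/dV)$ on $J$ and $X=0$ off $J$. Then $|X|\le a$, and under $U$,
\[
\E\,e^{-X}=V(J)+U(J^c)=1.
\]
So~\eqref{eq:h1} with $\lambda=-1$ gives $\E X\le a^2/2$.

Call $z\in\R^T$ \emph{bad} if some $z_t\notin J$ or if $\sum_tX(z_t)>\epsilon^*$. Under $U^T$ each of these events has probability at most $\delta/2$, the first by a union bound and the second by~\eqref{eq:h2}. At every other $z$ we have $dU^T/dV^T=\exp\sum_tX(z_t)\le e^{\epsilon^*}$. Integrating $\phi$ over the two sets proves the lemma.
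\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\cT$, let $\phi(z)=\Pr[K(z)\in\cT]$. By Lemma~\ref{lem:map},
\begin{equation}\label{eq:test}
R(\cT)=P^T\phi,\qquad M_x(\cT)=Q^T\phi.
\end{equation}
Part (a) is now the definition of $f$ and $f^{-1}$.

For (b), put $\epsilon'=\epsilon/m$, $\Lambda=\log(T/\delta)$, and
\[
\mu=\frac{\epsilon'}{18p\sqrt{TL\Lambda}}.
\]
Then $\mu\ge\tau/(m\sigma)$ by~\eqref{eq:sigma}, so~\eqref{eq:test} holds. By~\eqref{eq:range}, $\epsilon'\le L$ and $\mu\le1/(18\sqrt\Lambda)$.

Let $\delta\le1/2$.\footnote{For $\delta>1/2$ it suffices that the total variation distance between $P^T$ and $Q^T$ is at most $1/2$. From $\epsilon'\le L\le\Lambda$ we get $p\mu\sqrt T\le1/18$. If $T=1$, the distance is at most $p\mu$. If $T\ge2$, then $\Lambda\ge\log2$ and $\mu\le1$, so $\chi^2(Q^T\|P^T)=(1+p^2(e^{\mu^2}-1))^T-1\le e^{1/162}-1<1$, and the distance is at most $\frac12\sqrt{\chi^2}$.} Then $\Lambda\ge\log2$, $\log(2/\delta)\le2L$ and $\log(2T/\delta)\le2\Lambda$. In Lemma~\ref{lem:scalar} we therefore have $r\le3\sqrt\Lambda$ and $\mu r\le1/6$. It follows that
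\begin{gather*}
a\le p(e^{\mu r}-1)\le2p\mu r\le\frac{\epsilon'}{3\sqrt{TL}},\\
\epsilon^*\le\frac{\epsilon'^2}{18L}+\frac{2\epsilon'}{3}\le\epsilon'\le\epsilon.
\end{gather*}
Lemma~\ref{lem:scalar} and~\eqref{eq:test} give both inequalities of $(\epsilon,\delta)$-$\mathrm{DP}^\Psi_i$.
\end{proof}

The proof of the theorem is complete. The remaining argument only justifies the corrections to its statement.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let each record carry an identifier and a value $x\in[0,1]$, and let $\Psi$ be constant. Take $\cW=\R$, $\w_1=0$, $\eta=1$, $m=m'=1$, $\ell_{pub}=0$ and $\ell_{priv}(\w;x)=-x\w$, so that $\tau=1$. The algorithm outputs its last iterate, and $\cS$ consists of $n-1$ records of value $0$. Any simulator must use one law $R$ for all $x$. For $T=1$,
\[
M_x=(1-p)\cN(0,\sigma^2)+p\,\cN(x,\sigma^2).
\]

\emph{The same $f$ in both inequalities.} Let $T=1$ and $n=2$. Since $Q\ge P/2$ as measures, $f(\alpha)\ge(1-\alpha)/2$. The second inequality of Definition~\ref{def:fdp}, applied to the complement of an event $A$, then gives $R(A)\ge M_x(A)/2$. For $x\in\{\frac15,\frac25,\dots,1\}$, the intervals $A_x=(x-\frac1{10},x+\frac1{10})$ are disjoint, and $M_x(A_x)\ge0.45$ when $\sigma$ is small. So $R$ has mass at least $5\cdot0.225>1$, which is impossible.

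\emph{Deleting $\epsilon\le mp\sqrt{TL}$.} Let $T=1$, $\epsilon=1$ and $\delta=n^{-2}$, so that $\epsilon\le mL$ for $n\ge2$. Equality in~\eqref{eq:sigma} gives $\sigma=2c\log(n)/n$. For $A=(\frac12,\infty)$, privacy would imply
\[
\frac1{2n}\le M_1(A)\le e\,R(A)+\delta\le e^2M_0(A)+(1+e)\delta.
\]
Since $M_0(A)\le e^{-1/(8\sigma^2)}$, the right side is $o(1/n)$. This is a contradiction for large $n$.

\emph{Deleting $\epsilon\le mL$.} Let $n=1$, $\delta=1/4$ and $\epsilon=\sqrt{TL}=mp\sqrt{TL}$. Equality in~\eqref{eq:sigma} gives $\sigma=c\sqrt{\log(4T)}$, and now $M_x=\cN(Tx,T\sigma^2)$. For $A=(T/2,\infty)$, both $M_0(A)$ and $M_1(A^c)$ are at most $e^{-T/(8\sigma^2)}$. Privacy would imply
\[
1=R(A)+R(A^c)\le2e^{\epsilon-T/(8\sigma^2)}+\tfrac12,
\]
and the right side tends to $1/2$ as $T\to\infty$.
\end{proof}

\end{document}
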